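# Tracking Anonymous Finite-State RFID Tags: A Trade-off Between Tag Memory and Churn

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu and Chen track a changing RFID tag population with a Kalman filter that draws a fresh seed in every frame. For about $n$ tags, their conditions for an error of order $\sqrt n$ allow a net change of order $\sqrt n$ per $n$ slots. We show that the churn which fresh randomness can follow is governed by the memory of the tags.

We consider at most $n$ anonymous tags, each with $s$ states and fresh coins, on a noiseless slotted channel. Arrivals and departures are fixed in advance and occur at a total rate of at most $\gamma n$ per slot. The reader must be within $\epsilon n$ of the population at each time, with a fixed confidence. For fixed $s\ge5$, small $\epsilon$ and $n\ge\epsilon^{-2}$, the largest feasible rate $\gamma_s$ satisfies
$$c\,\epsilon^{2+\frac1{s-3}}\big/\ln^3(1/\epsilon)\;\le\;\gamma_s\;\le\;C\,\epsilon^{2+\frac1{s+1/2}} .$$
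The impossibility bound holds for every $s\ge1$ and every adaptive reader, even with collision detection and departures only. It matches our protocol up to a shift of fewer than four states.

## I. Introduction

### A. Context and Motivation

A reader can estimate the number of tags in its range from the fraction of idle slots. Yu and Chen [1] feed this measurement to an extended Kalman filter in order to follow a changing population. Their frames have about $n$ slots. Their explicit conditions for a mean square error of order $n$ require the change $w_k$ in frame $k$ to satisfy $E[w_k]=O(\sqrt n)$ and $E[w_k^2]=O(n)$.

This tolerance reflects a familiar balance. If $\gamma n$ tags arrive or leave per slot, averaging $T$ slots gives an error of order $n(T^{-1/2}+\gamma T)$. Averaging thus attains error $\epsilon n$ for $\gamma$ up to order $\epsilon^3$. At $\epsilon=n^{-1/2}$, that is $\sqrt n$ changes per $n$ slots.

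One way to see changes directly is to replay a hash seed. Yu and Chen avoid this, because a fixed seed limits accuracy. Their tags therefore need no identity, only fresh coins and one bit recording whether they have replied in the current frame. This is attractive, since commodity tags do not implement the hash functions that many protocols assume [2]. We ask how far such a design can go when the reader is unrestricted and the tags have a few more states.

### B. Summary of Contributions

Our results concern anonymous $s$-state tags and churn that does not react to the protocol. We assume that $n\ge\epsilon^{-2}$, and that $\epsilon$ is small in terms of $s$ and the confidence, as specified in (1).

- **Protocol (Theorem 1).** For fixed $s\ge5$, idle/busy feedback suffices to follow a rate of order $\epsilon^{2+1/(s-3)}/\ln^3(1/\epsilon)$. A variant gives a mean square guarantee with exponent $2+1/\lfloor(s-1)/2\rfloor$.
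- **Impossibility (Theorem 2).** For fixed $s\ge1$, no protocol follows a rate above order $\epsilon^{2+1/(s+1/2)}$. This is the main result.
- **Memory requirement (Corollary 1).** Four extra states always improve the feasible rate by a power of $1/\epsilon$. Coming within a sufficiently large polylogarithmic factor of $\epsilon^2$ takes $\Theta(\ln(1/\epsilon)/\ln\ln(1/\epsilon))$ states.

At the accuracy $\sqrt n$ of [1], the tolerable number of changes per $n$ slots therefore lies between the orders $n^{1-1/(2s-6)}/\ln^3n$ and $n^{1-1/(2s+1)}$.

We bound arrivals plus departures, whereas [1] bounds their difference. The two measures agree for monotone populations, including our hard instance. Theorem 2 does not cover protocols that address tag identifiers or replay seeds.

## II. Related Work

### A. Estimation in Static RFID Systems

Estimators based on idle slots were developed by Kodialam and Nandagopal [3]. Chen, Zhou and Yu [4] proved nearly matching bounds on the number of slots needed for one count. Liu *et al.* [5] proved lower bounds for identifying missing tags from a known list. These bounds involve neither continuing churn nor tag memory.

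### B. Estimation in Dynamic Systems

Xiao *et al.* [6] estimate arrivals and departures by comparing frames that share a seed. The cubic law for averaging also appears in learning under drift [7].

Estimating a level through differences measured on a retained sample goes back to panel surveys [8]. Multiscale versions appear in the difference estimators of Woodruff and Zhou [9] and in the dynamic trace estimator of Woodruff, Zhang and Zhang [10], which followed work of Dharangutte and Musco [11]. Gokhale, Khodak and Silwal [12] give a recent general framework for slowly varying sequences. Our telescoping estimator takes its idea from this literature. Those methods can apply the same random query at two different times. Anonymous tags must store every retained sample in their own states.

### C. Anonymous Agents with Limited Memory

The closest model is the single-hop beeping network of Gilbert and Newport [13]. They prove state lower bounds for leader election and simulate counters in a static network. Dynamic counting in population protocols [14], [15] also has memory bounds. There the agents themselves must output the size, and correctness is required once changes stop.

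We know of no earlier bound that relates the number of agent states to the churn an unrestricted observer can follow.

## III. Technical Preliminaries

Table I lists the main symbols. We write $\|X\|_2=(EX^2)^{1/2}$, $\mathrm{Po}(\lambda)$ for the Poisson law, and $\mathrm{po}(\lambda,k)=e^{-\lambda}\lambda^k/k!$.

**Table I. Main notation**

| Symbol | Meaning |
|---|---|
| $z_t,\ \hat z_t$ | population in slot $t$ and its estimate |
| $n,\ \gamma,\ s$ | population bound, churn rate, number of tag states |
| $\epsilon,\ \delta$ | accuracy and failure probability |
| $p_i,\ T_i$ | sampling rate and time scale of panel $i$ |
| $\theta_b,\ A_k$ | departure rates and occupancy thresholds in the hard instance |

### A. Hellinger Distance

Let $h^2(P,Q)=1-\int\sqrt{dP\,dQ}$. This quantity is subadditive over products, does not increase under maps, and satisfies $d_{TV}\le\sqrt{2h^2}$. We use the following standard chain rule.

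**Lemma 1.** Let $P,Q$ be laws of a finite sequence. Suppose that, at every history $x_{<i}$ possible under both, the conditional laws of the $i$th term have $h^2\le c_i(x_{<i})$. If $c_i\ge0$ and $\sum_ic_i\le\kappa$ along every sequence, then $h^2(P,Q)\le\kappa$.

*Proof.* Including the $i$th term lowers $\int\sqrt{dP\,dQ}$ by at most $\int c_i\sqrt{dP_{<i}\,dQ_{<i}}\le(E_Pc_i+E_Qc_i)/2$. Sum over $i$. ∎

### B. Poisson Approximation

Barbour and Hall [16] proved that a sum of independent Bernoulli variables with means $p_i$ is within total variation $\sum p_i^2/\sum p_i$ of $\mathrm{Po}(\sum p_i)$. Take $k$ means equal to $1$ and $N$ means equal to $\lambda/N$, and let $N\to\infty$. This gives the next lemma.

**Lemma 2.** For $\lambda>0$ and an integer $k\ge0$, $\ d_{TV}\big(k+\mathrm{Po}(\lambda),\,\mathrm{Po}(\lambda+k)\big)\le k/\lambda$.

## IV. System Model and Problem Formulation

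### A. System Model

A *schedule* gives each tag an interval of slots during which it is present. It is fixed before any coin is tossed, and a tag that returns counts as a new tag. An *$(n,\gamma)$-schedule* has $z_t\le n$ for all $t$, and at most
$$\gamma n\ell+3\log_2n$$
arrivals and departures at any $\ell$ consecutive slot boundaries. Tags present in slot 1 are not counted as arrivals.

All that a tag carries from one slot to the next is a state in $\{1,\dots,s\}$, initially $1$. In each slot the reader broadcasts a *command*: two nonnegative $s\times s$ matrices $M^0,M^1$ whose sum is stochastic. Independently of all other tags, a tag in state $i$ moves silently to $i'$ with probability $M^0_{ii'}$, and replies and moves to $i'$ with probability $M^1_{ii'}$.

The reader learns whether the slot is idle. With *collision detection*, it also distinguishes one reply from several. It knows all parameters, and has unlimited memory, computation and private randomness. We count slots and do not charge for the length of commands.

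With an ideal hash function, the protocol of [1] needs two states. In slot $r$ of a frame of length $L$, each tag that has not yet replied does so with probability $1/(L-r+1)$.

### B. Tag Population Tracking Problem

A protocol *follows rate $\gamma$* if there is a warm-up time $t_*$ such that
$$P(|\hat z_t-z_t|>\epsilon n)\le\delta$$
for every $(n,\gamma)$-schedule and every $t\ge t_*$. Let $\gamma_s$ be the supremum of the rates followed by $s$-state protocols. Define $\gamma_s^{\rm ms}\le\gamma_s$ likewise, under the stronger requirement $E(\hat z_t-z_t)^2\le\delta\epsilon^2n^2$.

Throughout, $0<\delta<1$ and
$$D=\Big\lceil\frac{200s}{\delta(1-\delta)}\Big\rceil,\qquad 0<\epsilon\le D^{-12s-6},\qquad n\ge\epsilon^{-2}.\tag{1}$$
These conditions imply $D\ge800s$ and $3\log_2n\le\epsilon n/D$. We have not optimised the constants.

## V. Tag Population Tracking: The Protocol

The reader keeps $j\ge1$ random subsets of the tags, called panels, of geometrically increasing sizes. Small panels are counted often and measure recent changes. Large panels measure older changes.

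### A. Measurement Model

Let $R$ be the least multiple of $D$ with $R\ge\epsilon^{-1/(j+1)}$, where $j+1\le s$. By (1), $R\ge D^{12}$ and $1/\epsilon\le R^{j+1}\le2/\epsilon$. Set
$$T_i=D^2R^{j+1+i}\ \ (1\le i\le j+1),\qquad p_i=T_i/n\ \ (1\le i\le j),\qquad p_0=1-\sum_{i=1}^jp_i .$$
Then
$$\frac{D^2}{\epsilon}\le\frac{T_1}{R}\le\frac{2D^2}{\epsilon},\qquad \frac{D^2}{\epsilon^2}\le T_{j+1}\le\frac{4D^2}{\epsilon^2},\qquad 1-p_0\le D^{-9}.\tag{2}$$

Each tag has an independent *label* with law $(p_0,\dots,p_j)$. *Panel $i$* consists of the tags with label $i\ge1$. The states are NEW (the initial state), REST (for label 0), $\mathrm P_1,\dots,\mathrm P_j$ (for the panels), COUNT, and one or more states DONE.

**Calls.** Let $m=\lceil40\log_2(1/\epsilon)\rceil$. A call uses one slot to move some tags into COUNT. In each of the next $15m^3$ slots, these tags reply independently with probability $1/m$. A last slot moves them out. The output is the $x\in\{0,\dots,m\}$ for which $(1-1/m)^x$ is nearest to the idle fraction of the $15m^3$ slots.

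**Steps.** A step consists of one bookkeeping slot followed by room for $j+1$ calls. Its length is
$$G=1+(j+1)(15m^3+2)\le D^3\ln^3(1/\epsilon).$$
A tag is *active* in a step if it is present in the bookkeeping slot. Tags in NEW are silent, and draw their labels in the next bookkeeping slot.

**Scans.** A scan of panel $i$ occupies an interval $I$ of at least $T_i$ steps, with one call per step. Each member has an independent uniform appointment in $I$, and is *due* in that step if it is active then. Let $\tilde C_i(I)$ be the sum of the outputs divided by $p_i$.

Tags need not store their appointments. There are two implementations.

- *Plain scan.* Waiting members are in $\mathrm P_i$, and served members are in DONE. In the $r$th step, a tag in $\mathrm P_i$ is called with probability $1/(|I|-r+1)$. After the scan, DONE is emptied into $\mathrm P_i$.
- *Rebuilding scan.* Tags with label $0$ or $i$ redraw their label from $\{0,i\}$, in proportion to $p_0,p_i$. Waiting members share REST with label 0, and served members are in $\mathrm P_i$. Concretely, $\mathrm P_i$ is first emptied into REST. In the $r$th step, a tag in REST is called with probability $p_i/(|I|p_0+(|I|-r+1)p_i)$ and then moves to $\mathrm P_i$.

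A newcomer that draws label $i$ in the $r$th step is treated as served with probability $(r-1)/|I|$, and as waiting otherwise. Each calling probability above is the conditional probability of being due, given the tag's history. Both implementations therefore have the stated law. At all times the labels are independent across tags, with law $(p_0,\dots,p_j)$.

**Surveys.** A survey occupies an interval $I$ of $T_{j+1}$ steps, and never overlaps a rebuilding scan. In each step, every active tag with label 0 is due with probability $1/n$, independently. Due tags are called and return to REST. Let $\tilde F(I)$ be the sum of the outputs times $n/(p_0T_{j+1})$.

### B. Tag Population Tracking Algorithms

Both algorithms output
$$\hat z_t=\tilde F(I_{j+1})+\sum_{i=1}^j\big[\tilde C_i(I_i)-\tilde C_i(I_{i+1})\big],\tag{3}$$
where $I_i$ is a recent interval of $T_i$ steps.

> **Algorithm 1** (one DONE state; $j+4$ states in total)
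>
> 1. A *round of level $i$* lasts $T_i$ steps.
>    - Level 1 runs a plain scan of panel 1.
>    - Level $i$, for $2\le i\le j$, runs a plain scan of panel $i$ together with a rebuilding scan of panel $i-1$.
>    - Level $j+1$ runs a survey together with a plain scan of panel $j$.
> 2. A *cycle of level $i$* lasts $DT_i$ steps and opens with a round of level $i$. For $i=1$, the other steps contain no calls. For $i\ge2$, they form $R-R/D$ cycles of level $i-1$.
> 3. Wait a uniformly random number of steps in $\{0,\dots,DT_{j+1}-1\}$. Then repeat cycles of level $j+1$.
> 4. During a round, output any value. Otherwise output (3), where $I_i$ is the round that opened the current cycle of level $i$.

> **Algorithm 2** (one DONE state per panel; $2j+3$ states in total)
>
> 1. For each $i\le j+1$, tile the steps by intervals of length $T_i$, starting from step 1.
> 2. On each tile of level $i\le j$, run a plain scan of panel $i$. On each tile of level $j+1$, run a survey.
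> 3. Output (3), where $I_i$ is the last completed tile of level $i$. Here $\tilde C_i(I_{i+1})$ denotes the average of the $R$ scans of panel $i$ inside $I_{i+1}$.

## VI. Tag Population Tracking: A Hard System

### A. System Dynamics

Let $\rho$ be the largest multiple of $D^{12}$ not exceeding $\epsilon^{-1/(s+1/2)}$. It is positive by (1). In this section and in Section VII-B, put
$$\gamma=D^{12}\epsilon^2/\rho,\qquad A_k=\lceil\gamma^{-1/2}\rceil\rho^k\quad(0\le k\le s).$$
Since $A_s\le2\rho^{s+1/2}/(D^6\epsilon)$, we have
$$\gamma\le\min\{\epsilon^2,\ 2D^{12}\epsilon^{2+1/(s+1/2)}\},\qquad\gamma A_0^2\ge1,\qquad A_s\le D^{-5}\epsilon^{-2}.\tag{4}$$
For $0\le k<s$, define the integers
$$w_k=\rho^{k+1}/D^5,\qquad q_k=w_k/D,\qquad\tau_k=w_kA_0=A_{k+1}/D^5 .$$

The system starts with $n$ tags and stays unchanged until the warm-up ends. Then come $2w_{s-1}$ *blocks* of $A_0$ slots each, at most $A_s$ slots in all. Block $b$ has an independent rate $\theta_b$ with density
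$$f(\theta)=\frac8\gamma\sin^2\frac{4\pi\theta}\gamma,\qquad\frac\gamma4\le\theta\le\frac\gamma2 .$$
Before each slot of block $b$, every tag present leaves independently with probability $1-e^{-\theta_b}$. There are no other changes.

The *occupancy* of a state is the number of tags present in it. We say that *band $k$ is vacant* in a block if no occupancy lies in $(A_k,A_{k+1}]$ at the start of that block, before its first departures.

The last $w_{s-1}$ blocks are *targets*. For a target $b$, the *$k$-window* consists of the $w_k$ blocks ending with $b$. Let $\mathcal V_k$ be the event that band $k$ is vacant in at least $2q_k$ of them.

### B. An Augmented Measurement Model

Fix $k$ and a target, and write $w,q,\tau$ for $w_k,q_k,\tau_k$. Condition on the execution before the window and on all of the reader's coins. Let $N_g$ be the occupancy of state $g$ at the start of the window, and call these tags *group $g$*. A group is *large* if $N_g\ge5\tau$.

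For the analysis only, we attach marks to tags and maintain a row vector $\bar\lambda$.

1. Initially, exactly the tags outside large groups are marked. We set $\bar\lambda_g=N_g$ for large $g$, and $\bar\lambda_g=0$ otherwise.
2. In each slot, every tag draws an independent uniform *priority* in $[0,1]$. The two unmarked repliers of least priority become marked, and $U$ is the larger of their priorities. If there are fewer than two unmarked repliers, all of them become marked and $U=1$. Then $\bar\lambda$ is replaced by $\bar\lambda(M^0+(1-U)M^1)$.
3. At the start of each block, all marked tags in states $i$ with $\bar\lambda_i\ge D^2\tau$ are *released*, that is, their marks are removed. The vector $\bar\lambda$ is unchanged.

At most $5s\tau+2\tau\le7s\tau$ marks are placed in the window.

The *transcript* $Y$ records three items for every slot:

- (a) the number of marked tags that depart from each state;
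- (b) the number of marked tags that make each transition, with and without replying;
- (c) the priorities and new states of the newly marked tags.

It determines the feedback, even with collision detection. It therefore determines the commands and the estimates. It also determines $\bar\lambda$ and the number of marked tags in each state.

Call a block *light* if at most $sA_k$ tags are marked just after its release. Whether a block is light is determined by the transcript before that block.

## VII. Performance Analysis

### A. Achievable Churn

**Theorem 1.** Assume (1) and $s\ge5$. Without collision detection,
$$\gamma_s\ge\frac{\epsilon^{2+1/(s-3)}}{D^8\ln^3(1/\epsilon)},\qquad\gamma_s^{\rm ms}\ge\frac{\epsilon^{2+1/\lfloor(s-1)/2\rfloor}}{D^8\ln^3(1/\epsilon)} .$$

*Remark.* Algorithm 1 spends one state per time scale, because it may be inaccurate during a small random fraction of the time. Algorithm 2 has no such periods and spends two.

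In this subsection, fix an $(n,\gamma)$-schedule with $\gamma=\epsilon^2/(D^4GR)$. Let $W_i$ be the largest number of arrivals and departures within $DT_i$ consecutive steps. By (1) and (2), $W_i\le2\epsilon^2nT_i/(D^3R)$. Hence
$$W_1\le4\epsilon n/D,\qquad W_{i+1}/p_i\le(\epsilon n/D)^2,\qquad W_{j+1}\le n.\tag{5}$$

Let $C_i$ and $F$ be the ideal versions of $\tilde C_i$ and $\tilde F$, in which every call returns the number of tags due. Two lemmas control the error of the calls and the error of the ideal quantities.

**Lemma 3.** For every scan and survey, $\|\tilde C_i(I)-C_i(I)\|_2$ and $\|\tilde F(I)-F(I)\|_2$ are at most $\epsilon n/D^2$.

*Proof.* Consider one call. Let $X$ tags be due, of which $V$ leave during the step. Each active tag is due independently with probability at most $1/n$, so $EX\le1$. It follows that $E2^X\le e$ and $EX^4\le15$.

Condition on the set of due tags, and suppose $X\le m$. The measurement slots are independent, and the mean idle fraction lies between $(1-1/m)^X$ and $(1-1/m)^{X-V}$. Consecutive values of $(1-1/m)^x$, $0\le x\le m$, differ by at least $1/(em)$. By Hoeffding's inequality, the output $\tilde X$ lies in $[X-V,X]$ except with probability
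$$2\exp\!\big(-15m^3/(2e^2m^2)\big)\le2e^{-m}.$$
Including the case $X>m$, we obtain $|\tilde X-X|\le V+(m+X)\mathbf 1_{\mathcal F}$ for an event with $P(\mathcal F)\le4\cdot2^{-m}$. By Hölder's inequality, the last term has $L^2$ norm at most $(m+2)(4\cdot2^{-m})^{1/4}\le\epsilon^9$.

Now sum over the calls of the scan or survey. The sum of the variables $V$ is a sum of independent indicators, one for each departing tag. Its mean is at most $W_{j+1}/n\le1$, so its norm is at most $\sqrt2$. The total output error thus has norm at most $\sqrt2+T_{j+1}\epsilon^9\le2$. It is multiplied by a weight of at most $n/T_1$, and $2n/T_1\le\epsilon n/D^2$. ∎

Let $\bar z(I)$ be the average number of active tags over the steps of $I$.

**Lemma 4.** For the intervals in (3), $EC_i(I)=\bar z(I)$ and $EF(I)=\bar z(I)$. Moreover,
$$\operatorname{Var}\big[C_i(I_i)-C_i(I_{i+1})\big]\le(\epsilon n/D)^2,\qquad\operatorname{Var}F(I_{j+1})\le4(\epsilon n/D)^2 .$$
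For Algorithm 1, these statements hold conditionally on the initial wait.

*Proof.* Let $\phi_x$ be the fraction of $I$ in which tag $x$ is active. Its expected contribution to $C_i(I)$ or $F(I)$ is $\phi_x$. Also $\sum_x\phi_x=\bar z(I)\le n$.

The intervals $I_i$ and $I_{i+1}$ lie within a span of $DT_{i+1}$ steps, and panel $i$ is not redrawn between its scans on them. A tag present throughout this span, or absent throughout it, contributes zero to $C_i(I_i)-C_i(I_{i+1})$. Each of the other tags, of which there are at most $W_{i+1}$, contributes an independent term with second moment at most $1/p_i$. The first bound follows from (5).

The contribution of $x$ to $F$ is $n/(p_0T_{j+1})$ times the product of a Bernoulli$(p_0)$ variable and an independent binomial$(\phi_xT_{j+1},1/n)$ variable. Its variance is at most
$$\frac{n\phi_x}{p_0T_{j+1}}+\frac{1-p_0}{p_0}\phi_x^2 .$$
The sum over $x$ is at most $2n^2/T_{j+1}+2nD^{-9}$. Now apply (2) and $n\le\epsilon^2n^2$. ∎

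*Proof of Theorem 1.* Take $j=s-4$ in Algorithm 1 and $j=\lfloor(s-3)/2\rfloor$ in Algorithm 2. Let $t>GDT_{j+1}$ be a time at which (3) is output.

The ideal version of (3) has mean $\bar z(I_1)$, which is within $W_1$ of $z_t$. By (5), Lemmas 3 and 4, and the triangle inequality,
$$\|\hat z_t-z_t\|_2\le\Big(4+j+2+\frac{2j+1}D\Big)\frac{\epsilon n}D\le\frac{2s}D\,\epsilon n .$$
Since $(2s/D)^2\le\delta/2$, Algorithm 2 meets the mean square requirement.

In Algorithm 1, the random wait places $t$ inside a round with probability at most $(j+1)/D\le\delta/2$. For every other value of the wait, Markov's inequality bounds the failure probability by $\delta/2$.

Finally, $\gamma=\epsilon^2/(D^4GR)\ge\epsilon^{2+1/(j+1)}/(2D^7\ln^3(1/\epsilon))$. ∎

### B. The Limit of All $s$-State Protocols

**Theorem 2.** Assume (1) and $s\ge1$. Then
$$\gamma_s\le D^{13}\,\epsilon^{2+1/(s+1/2)} .$$
This holds even if the reader has collision detection, knows that there are initially exactly $n$ tags, and knows that no tag ever arrives.

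*Remark.* The proof rests on three observations.

1. One state always holds many tags, so the other $s-1$ occupancies leave one of the $s$ bands vacant.
2. While band $k$ is vacant, the states below it hold too few tags to measure the departure rate. The states above it are too large to be counted within the window, and a tag that enters one of them is lost among the others.
3. Extra departures can therefore be hidden in blocks where band $k$ is vacant.

The protocol chooses these blocks adaptively. We handle this by a change of variables in the analysis, so the schedule itself remains independent of the protocol.

We need four auxiliary lemmas. Let $\mathcal A$ be the event that the schedule of Section VI-A is an $(n,\gamma)$-schedule.

**Lemma 5.** $P(\mathcal A)\ge1-1/n$. On $\mathcal A$, the population is always at least $0.9n$, and the fraction of targets for which none of $\mathcal V_0,\dots,\mathcal V_{s-1}$ holds is at most $2s/D$.

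*Proof.* Given the rates, the number $X$ of departures at $\ell$ consecutive boundaries is a sum of independent indicators with mean at most $\gamma n\ell/2$. Hence $E2^X\le e^{\gamma n\ell/2}\le2^{\gamma n\ell}$, and
$$P(X>\gamma n\ell+3\log_2n)\le n^{-3}.$$
At most $n^2$ intervals need checking, which gives the first claim. On $\mathcal A$, at most $\gamma nA_s+3\log_2n\le0.1n$ tags leave.

Some occupancy is then at least $0.9n/s>A_s$, so every block has a vacant band. Fix $k$ and split the targets into runs of $w_k$ consecutive blocks. Among the blocks of a run in which band $k$ is vacant, only the first $2q_k-1$ can fail $\mathcal V_k$. Such blocks form at most a fraction $2q_k/w_k=2/D$ of the targets. Sum over $k$. ∎

For the next three lemmas, work in the setting of Section VI-B and assume $\sum_gN_g\ge0.9n$. Let $\theta$ be the vector of rates in the window. We compare three systems, all with the same reader and the same marking rules.

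- $\mathsf P$ is the true system.
- $\mathsf P'$ starts each large group with an independent $\mathrm{Po}(N_g)$ number of tags.
- $\mathsf Q$ starts like $\mathsf P'$. In addition, it replaces each released tag by an independent $\mathrm{Po}(1)$ number of unmarked tags in the same state.

We use the following *Poisson update*. Suppose a collection of tags has independent Poisson occupancies with mean vector $\lambda$. Departures multiply $\lambda$ by $e^{-\theta_b}$, and the departed tags form an independent Poisson class. Under a command, the silent tags have independent Poisson occupancies with mean $\lambda M^0$. Independently of them, the pairs (priority, new state) of the repliers form a Poisson process on $[0,1]\times\{1,\dots,s\}$ with intensity $du\otimes\lambda M^1$.

Reveal this process up to a stopping time $U$, which may also depend on independent data. By the strong Markov property, the unrevealed tags have conditionally independent Poisson occupancies with mean
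$$\lambda\big(M^0+(1-U)M^1\big).\tag{6}$$
The same holds jointly for several independent collections.

The next lemma compares $\mathsf P$ with $\mathsf P'$ through a bound on a conditional density, in the manner of Diaconis and Freedman [17].

**Lemma 6.** Every event $E$ determined by $(\theta,Y)$ satisfies $\mathsf P(E)\le2\mathsf P'(E)$. Moreover, for each block of the window,
$$\mathsf P(\text{band }k\text{ is vacant and the block is not light})\le4s/D^3 .$$

*Proof.* Let $\mathcal N$ be the event that every large group has exactly $N_g$ tags. Then $\mathsf P=\mathsf P'(\,\cdot\mid\mathcal N)$.

Let $Y^+$ extend $Y$ by recording, for every tag marked so far, its group and everything it has done since its first marking, including its priorities. Fix a time. Let $c_g$ be the number of tags of the large group $g$ that have ever been marked, so that $\sum_gc_g\le2\tau$. Let $H_{gi}$ be the number of never-marked tags of group $g$ in state $i$, with an extra class for departed tags.

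Apply the Poisson update inductively to the never-marked tags. Under $\mathsf P'$, given $(\theta,Y^+)$, the $H_{gi}$ are independent Poisson variables, with means $\nu_{gi}$ say. Comparing (6) with the recursion for $\bar\lambda$ gives $\sum_g\nu_{gi}\le\bar\lambda_i$ for every state $i$. Put $\nu_g=\sum_i\nu_{gi}$, including the departed class. The density of $\mathsf P$ with respect to $\mathsf P'$ on $(\theta,Y^+)$ is then
$$\prod_{g\text{ large}}\frac{\mathrm{po}(\nu_g,N_g-c_g)}{\mathrm{po}(N_g,N_g)} .\tag{7}$$

For an integer $N\ge1$ and any $\nu\ge0$, Stirling's bounds give
$$\mathrm{po}(\nu,N)\le\mathrm{po}(N,N)\le(2\pi N)^{-1/2},\qquad\mathrm{po}(N,N)\ge e^{-1/(12N)}(2\pi N)^{-1/2}.$$
Whenever $\sum_gc_g\le2\tau+1$, we have $\sum_gc_g/N_g\le1/2$. In that case (7) is at most
$$\prod_ge^{1/(12N_g)}(1-c_g/N_g)^{-1/2}\le e^{s/(60\tau)}\sqrt2\le2 .$$
This proves the first claim.

By the Poisson size-bias identity, $E_{\mathsf P'}[H_{gi}\mathbf 1_{\mathcal N}\mid\theta,Y^+]/\mathsf P'(\mathcal N)$ equals $\nu_{gi}$ times the expression (7) with $c_g$ increased by one. It is therefore at most $2\nu_{gi}$. With $H_i=\sum_gH_{gi}$, we obtain
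$$E_{\mathsf P}\big[H_i\,\mathbf 1\{\bar\lambda_i<D^2\tau\}\big]\le2D^2\tau .\tag{8}$$

Suppose that band $k$ is vacant and the block is not light. Some state $i$ holds more than $A_k$ marked tags after the release, so $\bar\lambda_i<D^2\tau$. By vacancy, its occupancy exceeds $A_{k+1}=D^5\tau$. At most $7s\tau$ tags have ever been marked, so $H_i>D^5\tau/2$. Markov's inequality applied to (8), with a union bound over $i$, gives the second claim. ∎

The following step is where anonymity is essential: a released tag can be forgotten at small cost.

**Lemma 7.** The laws of $(\theta,Y)$ under $\mathsf P'$ and $\mathsf Q$ are within total variation $1/D$.

*Proof.* Under $\mathsf Q$, given $\theta$ and the transcript so far, the unmarked occupancies are independent Poisson variables. Their mean vector $\lambda$ starts at $\bar\lambda$ and evolves by three operations:

- multiplication by $e^{-\theta_b}$ before each slot;
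- the update (6) in each slot;
- addition of the vector of released counts at each block start.

In particular, $\lambda\ge e^{-\gamma\tau}\bar\lambda\ge\bar\lambda/2$ coordinatewise.

Let $\Pi_a$ be the system that uses Poisson replacement at the first $a$ block starts and ordinary release afterwards. Then $\Pi_0=\mathsf P'$ and $\Pi_w=\mathsf Q$. The systems $\Pi_{a-1}$ and $\Pi_a$ both agree with $\mathsf Q$ until the $a$th release.

Suppose that $K_i$ tags are then released in state $i$. The new unmarked occupancy has conditional law $K_i+\mathrm{Po}(\lambda_i)$ in one system and $\mathrm{Po}(\lambda_i+K_i)$ in the other. Since $\lambda_i\ge D^2\tau/2$, Lemma 2 bounds the distance between these laws by $2K_i/(D^2\tau)$.

Afterwards, both systems evolve by the same rules, which depend only on $\theta$, the transcript and the unmarked occupancies. So $d_{TV}(\Pi_{a-1},\Pi_a)$ is at most $2/(D^2\tau)$ times the $\mathsf Q$-expected size of the $a$th release. At most $7s\tau$ releases of a tag occur in total. Summing over $a$ gives $14s/D^2\le1/D$. ∎

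Let $t$ be the last slot of the window, and put
$$\psi(\theta)=\Big(\sum_gN_g\Big)\exp\Big(-A_0\sum_b\theta_b\Big)=E_{\mathsf P}[z_t\mid\theta].$$
Let $\mathcal E$ be the event that at least $q$ blocks are light and $|\hat z_t-\psi(\theta)|\le2\epsilon n$. It is determined by $(\theta,Y)$.

Deducing anti-concentration from an almost undetectable perturbation is a known method; see Chatterjee [18]. Here the perturbation depends on the transcript.

**Lemma 8.** $\mathsf Q(\mathcal E)\le2/D$.

*Proof.* Let $\chi_b=1$ if $b$ is among the first $q$ light blocks, and $\chi_b=0$ otherwise. For $0\le\ell<D$, put
$$\Delta=10\ell\epsilon,\qquad\eta=\Delta/(qA_0).$$
Let $\mathsf Q_\ell$ be the law of $(\vartheta,Y)=(\theta-\eta\chi,Y)$ under $\mathsf Q$.

Since $\chi_b$ is known before block $b$, the law $\mathsf Q_\ell$ can be generated sequentially. At the start of block $b$, draw $\vartheta_b$ from the density $f(\cdot+\eta\chi_b)$. Then generate the transcript of the block as in $\mathsf Q$, with the rates $\vartheta+\eta\chi$. We compare $\mathsf Q_\ell$ and $\mathsf Q_0$ at a common history.

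*Rates.* The function $\sqrt f$ is absolutely continuous on the line, and its derivative has $L^2$ norm $4\pi/\gamma$. A shift by $\eta$ therefore costs $h^2\le\frac12(4\pi\eta/\gamma)^2\le80\eta^2/\gamma^2$. At most $q$ blocks are shifted.

*Item (a).* A departure is the event that a Poisson variable with mean equal to the rate is nonzero. In a shifted block, each marked tag therefore costs, per slot,
$$h^2\le\tfrac12\big(\sqrt{\vartheta_b+\eta}-\sqrt{\vartheta_b}\big)^2\le\eta^2/(2\gamma).$$
Such a block is light, so it never has more than $sA_k+2A_0\le(s+2)A_k$ marked tags. There are at most $qA_0$ such slots. Other slots cost nothing.

*Item (b).* The two conditional laws are equal.

*Item (c).* Let $\lambda$ and $\lambda'$ be the unmarked mean vectors under $\mathsf Q_0$ and $\mathsf Q_\ell$. Their recursions use the same nonnegative matrices and the same nonnegative additions. They differ only by extra departure factors whose product is at least $e^{-\Delta}$. Hence $e^{-\Delta}\lambda\le\lambda'\le\lambda$.

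Put $a=\lambda M^1$ and $a'=\lambda'M^1$, and write $|a|=\sum_ia_i$. If $a=0$, there is no cost. Otherwise, extend the Poisson process of repliers to priorities in $[0,\infty)$. Item (c) is a function of its first two pairs (gap, state). These are independent, each with density $a_ie^{-|a|u}$. For one pair, direct integration gives
$$h^2=\frac{\sum_i\big(\sqrt{a_i}-\sqrt{a_i'}\big)^2}{|a|+|a'|}\le\frac{\Delta^2}4 .$$
So each slot costs at most $\Delta^2/2$.

We now add these costs using Lemma 1. By (4) and the identity $\gamma q=D^6\epsilon^2\rho^k$,
$$h^2(\mathsf Q_0,\mathsf Q_\ell)\le\Delta^2\left[\frac{80}{q\gamma^2A_0^2}+\frac{(s+2)\rho^k}{2\gamma q}+\frac\tau2\right]\le100D^2\epsilon^2\cdot\frac{82+s}{D^6\epsilon^2}\le\frac1{2D^2}.$$
Thus $d_{TV}(\mathsf Q_0,\mathsf Q_\ell)\le1/D$.

Let $\mathcal E_\ell$ be the event that at least $q$ blocks are light and $|\hat z_t-e^{-10\ell\epsilon}\psi(\vartheta)|\le2\epsilon n$. When at least $q$ blocks are light, $\psi(\vartheta+\eta\chi)=e^{-10\ell\epsilon}\psi(\vartheta)$. Hence $\mathsf Q_\ell(\mathcal E_\ell)=\mathsf Q(\mathcal E)$.

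On the support of $\mathsf Q_0$, the $D$ numbers $e^{-10\ell\epsilon}\psi(\vartheta)$ are all at least $0.8n$. Consecutive ones therefore differ by more than $4\epsilon n$, and the events $\mathcal E_\ell$ are disjoint there. Some $\ell$ has $\mathsf Q_0(\mathcal E_\ell)\le1/D$. For that $\ell$, $\mathsf Q(\mathcal E)=\mathsf Q_\ell(\mathcal E_\ell)\le2/D$. ∎

*Proof of Theorem 2.* Suppose that a protocol follows the rate $\gamma$ of Section VI-A, and run it on the system described there. Choose a uniform target, and let $t$ be its last slot. Let $\mathcal S$ be the event $|\hat z_t-z_t|\le\epsilon n$. The schedule is independent of the protocol's coins, so Lemma 5 gives
$$P(\mathcal A\cap\mathcal S)\ge(1-\delta)(1-1/n).\tag{9}$$

Fix the target and a band $k$. Condition as in Section VI-B, on any history with at least $0.9n$ tags at the start of the window. Two events have small probability.

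- By Lemma 6 and Markov's inequality, the probability that at least $q$ blocks have band $k$ vacant without being light is at most $(w/q)\cdot4s/D^3\le1/D$.
- Given $\theta$, the population $z_t$ is binomial with variance at most $n\gamma\tau\le\epsilon^2n^2/D$. So $|z_t-\psi(\theta)|>\epsilon n$ has probability at most $1/D$.

Outside these two events, $\mathcal V_k\cap\mathcal S$ implies $\mathcal E$. Lemmas 6, 7 and 8 now give
$$\mathsf P(\mathcal V_k\cap\mathcal S)\le\frac2D+2\,\mathsf P'(\mathcal E)\le\frac2D+2\Big(\frac1D+\frac2D\Big)=\frac8D .$$

Remove the conditioning, sum over $k$, and apply Lemma 5:
$$P(\mathcal A\cap\mathcal S)\le\frac{2s}D+\frac{8s}D\le\frac{1-\delta}{20}.$$
This contradicts (9). So neither $\gamma$ nor any larger rate can be followed, and (4) completes the proof. ∎

### C. The Number of States Required

**Corollary 1.** Fix $\delta$, and let $\epsilon\to0$ with $n\ge\epsilon^{-2}$. Write $\Lambda=\ln(1/\epsilon)$.

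1. For each fixed $s\ge1$, there is $c_s>0$ such that $\gamma_{s+4}/\gamma_s\ge\epsilon^{-c_s}$ for all small $\epsilon$.
2. For each fixed $K\ge25$, the least $s$ with $\gamma_s\ge\epsilon^2/\Lambda^K$ is $\Theta(\Lambda/\ln\Lambda)$.

*Proof.* Part 1 follows from Theorems 1 and 2, since $1/(s+1)<1/(s+1/2)$.

For part 2, take $s=\lfloor c\Lambda/\ln\Lambda\rfloor$ with fixed $0<c\le1/13$. For small $\epsilon$, we have $D\le\Lambda$, and (1) holds. The two theorems give
$$\Lambda^{-1/c-11-o(1)}\le\gamma_s/\epsilon^2\le\Lambda^{-1/c+13+o(1)} .$$
Thus $c=1/13$ suffices, while $c=1/(K+14)$ does not. Since $\gamma_s$ is nondecreasing in $s$, the claim follows. ∎

## VIII. Numerical Illustration

Take $\epsilon=n^{-1/2}$, the accuracy of [1], and write the number of changes per $n$ slots as $n^\alpha$. The conditions of [1] correspond to $\alpha=1/2$ for a monotone population. Table II evaluates the exponents in Theorems 1 and 2, ignoring constants and logarithms. The entries are asymptotic and do not predict performance at practical sizes.

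**Table II. Churn exponent $\alpha$ at error $\sqrt n$**

| States | Algorithm 2 (mean square) | Algorithm 1 (fixed confidence) | Limit for all protocols |
|---|---|---|---|
| 5 | 0.750 | 0.750 | 0.909 |
| 8 | 0.833 | 0.900 | 0.941 |
| 16 | 0.929 | 0.962 | 0.970 |
| 32 | 0.967 | 0.983 | 0.985 |

## IX. Conclusion

For anonymous $s$-state tags and schedules fixed in advance, the largest churn rate that can be followed at fixed confidence is $\epsilon^{2+1/(s+O(1))}$, in the regime (1) and up to constant and logarithmic factors. Five states already improve on the cubic law of averaging, and no fixed number of states reaches the exponent 2.

Three questions remain open. We have not determined the exact exponent for any single $s$, and our protocols do not cover $s\le4$. For the mean square error, our two bounds differ by a factor of about two in the number of states. Finally, Theorem 1 does not address departures that react to the reader's commands.

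## References

[1] J. Yu and L. Chen, "From static to dynamic tag population estimation: An extended Kalman filter perspective," arXiv:1511.08355, 2015.

[2] L. Yang, Q. Lin, C. Duan and Z. An, "Analog on-tag hashing: Towards selective reading as hash primitives in Gen2 RFID systems," arXiv:1707.08883, 2017.

[3] M. Kodialam and T. Nandagopal, "Fast and reliable estimation schemes in RFID systems," *ACM MobiCom*, 2006.

[4] B. Chen, Z. Zhou and H. Yu, "Understanding RFID counting protocols," *ACM MobiCom*, 2013.

[5] K. Liu, L. Chen, J. Yu, J. Huang and S. Liu, "Revisiting RFID missing tag identification," arXiv:2510.18285, 2025.

[6] Q. Xiao, B. Xiao and S. Chen, "Differential estimation in dynamic RFID systems," *IEEE INFOCOM*, 2013.

[7] R. D. Barve and P. M. Long, "On the complexity of learning from drifting distributions," *Information and Computation*, vol. 138, 1997.

[8] H. D. Patterson, "Sampling on successive occasions with partial replacement of units," *J. Royal Statistical Society B*, vol. 12, 1950.

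[9] D. P. Woodruff and S. Zhou, "Tight bounds for adversarially robust streams and sliding windows via difference estimators," *IEEE FOCS*, 2021.

[10] D. P. Woodruff, F. Zhang and Q. Zhang, "Optimal query complexities for dynamic trace estimation," arXiv:2209.15219, 2022.

[11] P. Dharangutte and C. Musco, "Dynamic trace estimation," arXiv:2110.13752, 2021.

[12] P. Gokhale, M. Khodak and S. Silwal, "Dynamic estimation of slowly varying sequences," arXiv:2606.23655, 2026.

[13] S. Gilbert and C. Newport, "The computational power of beeps," arXiv:1508.03859, 2015.

[14] D. Doty and M. Eftekhari, "Dynamic size counting in population protocols," arXiv:2202.12864, 2022.

[15] D. Doty and Z. Graeber, "Time-optimal dynamic exact size counting in population protocols," arXiv:2612.12828, 2026.

[16] A. D. Barbour and P. Hall, "On the rate of Poisson convergence," *Math. Proc. Cambridge Philosophical Society*, vol. 95, 1984.

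[17] P. Diaconis and D. Freedman, "A dozen de Finetti-style results in search of a theory," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 23, 1987.

[18] S. Chatterjee, "A general method for lower bounds on fluctuations of random variables," *Annals of Probability*, vol. 47, 2019.
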